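# An elementary proof of the envelope condition in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

Kawasaki [13, Theorem 3.1] gave a second-order necessary optimality condition for semi-infinite programs with a compact index set and twice continuously differentiable data. It holds at a regular local minimum, in each critical direction along which the supremum of the constraints grows at most quadratically. It involves at most $n+1$ multipliers and an extra term due to the envelope of the constraints. We prove this theorem in full from Taylor's formula and one separation in $\mathbb{R}^{n+1}$, without second-order tangent sets, duality in a function space or measures.

## 1. Introduction

We consider the problem

$$\text{(SIP)}\qquad \text{minimize } f(x) \quad\text{subject to}\quad g(x,t)\le 0\quad \forall t\in T .$$

Here $T$ is a compact metric space, $f:\mathbb{R}^n\to\mathbb{R}$ is of class $C^2$, and $g$, $g_x$, $g_{xx}$ are continuous on $\mathbb{R}^n\times T$.

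The constraints can have an envelope whose curvature is invisible in $g_{xx}$. For instance, the linear constraints $2tx_1-t^2-x_2\le0$, $|t|\le1$, describe the set $x_2\ge x_1^2$ near the origin. The main theorem of [13], restated as Theorem 3.1 below, accounts for this curvature by adding a term $E(t;y)$ to the second derivative of each constraint.

In [13] the theorem is obtained from a multiplier rule in Banach spaces [11], applied to the cone $C_+(T)$ of nonnegative continuous functions. This requires a description of the second-order tangent set of $C_+(T)$ and a criterion for that set to be nonempty [12, 14]. One must then evaluate its support function at a multiplier, which is a measure, and pass to finitely many points. The now standard treatment, see Cominetti [5], Cominetti and Penot [6], Bonnans, Cominetti and Shapiro [2] and the accounts [3, 16], also proceeds through second-order tangent sets and duality in a function space. Other general frameworks are due to Ioffe [9] and to Páles and Zeidan [15].

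Our purpose is to show that (SIP) needs none of these steps. We maximize the second-order difference quotient of each linearized constraint over *all* step lengths, before taking any limit in $t$. This gives a single bounded function on $T$. The closure of its graph is compact, so the usual proof of the first-order multiplier rule works with one more coordinate. It produces the multipliers, the extra term and the bound $n+1$ together.

The ingredients are old. Parabolic arcs were used by Dubovitskii and Milyutin [8] and by Ben-Tal and Zowe [1]. The separation of a compact set of gradients is John's argument [10], and the quantity $v^2/4u$ is taken from Kawasaki [12, 13]. Our contribution is the direct way of combining them. The sufficient condition in [13, Section 4] is a separate result under additional assumptions and is not treated here.

Gradients are row vectors throughout.

## 2. Preliminary results

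Fix a feasible point $x^*$ and a direction $y\in\mathbb{R}^n$. As in [13], put

$$S(x):=\max\{g(x,t);\ t\in T\},\qquad u(t):=-g(x^*,t)\ge0,\qquad v(t):=-g_x(x^*,t)y,$$

$$T(x^*):=\{t\in T;\ u(t)=0\},\qquad T(x^*;y):=\{t\in T;\ u(t)=v(t)=0\}.$$

We assume $T(x^*)\ne\emptyset$, so that $S(x^*)=0$. Otherwise $x^*$ is an interior feasible point, and Theorem 3.1 holds with $k=0$ by the optimality conditions for unconstrained problems.

Danskin's first-order formula [7] states that the directional derivative of $S$ exists and equals

$$S'(x^*;y)=\max\{-v(t);\ t\in T(x^*)\}.$$

The upper second-order directional derivative is

$$\overline S''(x^*;y):=\limsup_{s\to+0}\ \{S(x^*+sy)-S(x^*)-sS'(x^*;y)\}/s^2 .$$

**Definition 2.1.** The direction $y$ is *critical* if $f'(x^*)y=0$ and $v\ge0$ on $T(x^*)$. The latter condition says that $S'(x^*;y)\le0$.

Definition 2.3 of [13] asks instead that $f'(x^*)y=0$ and that $v$ lie in the closed conical hull of $C_+(T)-u$. Every function in that cone is nonnegative where $u$ vanishes, so all such directions are covered.

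**Definition 2.2.** ([13]) For $t\in T(x^*;y)$, consider the sequences $\{t_m\}\subset T$ such that

$$u(t_m)>0,\qquad t_m\to t,\qquad -v(t_m)/u(t_m)\to+\infty. \tag{2.1}$$

Then $E(t;y)$ is the supremum of $\limsup_m v(t_m)^2/(4u(t_m))$ over these sequences, and $E(t;y):=0$ if there is none. In particular $E(t;y)\ge0$.

We shall use two standard facts. The first is Taylor's formula. Write

$$a_0:=f'(x^*),\quad b_0:=\tfrac12y^Tf''(x^*)y,\quad a(t):=g_x(x^*,t),\quad b(t):=\tfrac12y^Tg_{xx}(x^*,t)y.$$

For critical $y$ and fixed $z\in\mathbb{R}^n$ we have, as $s\to+0$,

$$f(x^*+sy+s^2z)=f(x^*)+s^2\{a_0z+b_0+o(1)\}, \tag{2.2}$$

$$g(x^*+sy+s^2z,t)=-u(t)-sv(t)+s^2\{a(t)z+b(t)+o(1)\}. \tag{2.3}$$

The remainder in (2.3) is uniform in $t$, because $g_{xx}$ is bounded and uniformly continuous on the product of a closed ball with $T$.

The second is the alternative of Gordan and Carathéodory.

**Theorem 2.1.** ([4, Chapter 1]) *Let $P\subset\mathbb{R}^d$ be nonempty and compact. Either some vector has a negative inner product with every point of $P$, or $0$ is a convex combination of at most $d+1$ points of $P$.*

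Indeed, the convex hull of $P$ is compact. If it misses $0$, it can be strictly separated from $0$. If it contains $0$, Carathéodory's theorem applies.

## 3. Second-order necessary conditions for (SIP)

The proof rests on the function

$$e(t):=\sup_{s>0}\frac{-u(t)-sv(t)}{s^2},\qquad t\in T. \tag{3.1}$$

Letting $s\to+\infty$ shows that $e\ge0$.

**Lemma 3.1.** *Let $y$ be a critical direction with $S'(x^*;y)<0$ or $\overline S''(x^*;y)<+\infty$. Then $e$ is bounded. Moreover, if $t_m\to t\in T(x^*;y)$ and $e(t_m)\to r$, then $r\le E(t;y)$.*

*Proof.* Since $S(x^*)=0$ and $S'(x^*;y)\le0$, either hypothesis gives $S(x^*+sy)\le Cs^2$ for some $C$ and all small $s>0$. By (2.3) with $z=0$, there is then $\delta>0$ such that the quotient in (3.1) is bounded above, uniformly for $t\in T$ and $0<s\le\delta$. For $s\ge\delta$ it is at most $\max_T|v|/\delta$. Hence $e$ is bounded.

The second assertion is clear if $r=0$, so let $r>0$. For large $m$ we have $0<e(t_m)<+\infty$, which forces $v(t_m)<0$ and $u(t_m)>0$. The quotient in (3.1) is a quadratic in $1/s$, and maximizing it gives

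$$e(t_m)=\frac{v(t_m)^2}{4u(t_m)},\qquad\text{so that}\qquad -\frac{v(t_m)}{u(t_m)}=\frac{4e(t_m)}{|v(t_m)|}\to+\infty,$$

because $v(t_m)\to v(t)=0$. Thus a tail of $\{t_m\}$ satisfies (2.1), and $r\le E(t;y)$. ∎

**Theorem 3.1.** (Necessary condition, [13, Theorem 3.1]) *Let $x^*$ be a local minimum of (SIP) which is regular, that is, some $\bar z\in\mathbb{R}^n$ satisfies*

$$g_x(x^*,t)\bar z<0\qquad\forall t\in T(x^*). \tag{3.2}$$

*Let $y$ be a critical direction with $S'(x^*;y)<0$ or $\overline S''(x^*;y)<+\infty$. Then there are $t_1,\dots,t_k\in T(x^*;y)$ and $\lambda_1,\dots,\lambda_k>0$, where $0\le k\le n+1$, such that*

$$f'(x^*)+\sum_{i=1}^k\lambda_i\,g_x(x^*,t_i)=0, \tag{3.3}$$

$$y^Tf''(x^*)y+\sum_{i=1}^k\lambda_i\{y^Tg_{xx}(x^*,t_i)y+2E(t_i;y)\}\ge0. \tag{3.4}$$

*Proof.* Let $\Gamma$ consist of the points $(t,r)$ in the closure of the graph of $e$ for which $t\in T(x^*;y)$. This set, possibly empty, is compact because $e$ is bounded. Hence so is

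$$P:=\{(a(t),\,b(t)+r);\ (t,r)\in\Gamma\}\ \cup\ \{(a_0,b_0),\ (0,-1)\}\ \subset\ \mathbb{R}^{n+1}.$$

Suppose that some $(z,\sigma)$ has a negative inner product with every point of $P$. The point $(0,-1)$ gives $\sigma>0$, so we may take $\sigma=1$. Then

$$a_0z+b_0<0,\qquad a(t)z+b(t)+r<0\quad\forall (t,r)\in\Gamma. \tag{3.5}$$

Put $s_m:=1/m$ and $x_m:=x^*+s_my+s_m^2z$. By (2.2), $f(x_m)<f(x^*)$ for large $m$. As $x^*$ is a local minimum, $x_m$ is eventually infeasible. By (2.3) there are thus $\tau_m\in T$ with

$$0<-u(\tau_m)-s_mv(\tau_m)+s_m^2\{a(\tau_m)z+b(\tau_m)+o(1)\}. \tag{3.6}$$

Along a subsequence, $(\tau_m,e(\tau_m))$ converges to some $(t,r)$. We pass to the limit in (3.6) in three ways.

(i) Directly, we get $u(t)\le0$, so $t\in T(x^*)$.

(ii) Dropping $-u(\tau_m)\le0$ and dividing by $s_m$, we get $v(t)\le0$. Since $y$ is critical, $v(t)=0$. Hence $(t,r)\in\Gamma$.

(iii) Dividing by $s_m^2$ and using (3.1), we get $0\le r+a(t)z+b(t)$.

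This contradicts (3.5). Theorem 2.1 therefore gives a convex combination

$$\mu_0(a_0,b_0)+\sum_{i=1}^k\mu_i\,(a(t_i),\,b(t_i)+r_i)+\nu\,(0,-1)=(0,0) \tag{3.7}$$

with at most $n+2$ nonzero coefficients, where $(t_i,r_i)\in\Gamma$ and $\mu_1,\dots,\mu_k>0$.

If $\mu_0=0$, then $\sum_i\mu_ia(t_i)\bar z=0$, and (3.2) forces $k=0$. But then $\nu=1$, which contradicts (3.7). Hence $\mu_0>0$, and consequently $k\le n+1$. With $\lambda_i:=\mu_i/\mu_0$, the first component of (3.7) is (3.3), and the second is

$$b_0+\sum_{i=1}^k\lambda_i\{b(t_i)+r_i\}=\nu/\mu_0\ge0 .$$

Since $r_i\le E(t_i;y)$ by Lemma 3.1, this implies (3.4). ∎

## 4. Concluding remark

The proof shows where each hypothesis enters. Regularity is used only to get $\mu_0>0$, so it suffices to assume (3.2) on the smaller set $T(x^*;y)$.

The hypothesis that $S'(x^*;y)<0$ or $\overline S''(x^*;y)<+\infty$ is used only to bound $e$, but it cannot be omitted. Let $T=[-1,1]\times\{1,2\}$, $f(x)=2x_3-x_1^2$ and

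$$g(x,(\tau,1))=3\tau x_1-|\tau|^3-2x_2,\qquad g(x,(\tau,2))=4\tau x_2-\tau^4-3x_3 .$$

Near $x^*=0$ the constraints say that $x_2\ge|x_1|^{3/2}$ and $x_3\ge|x_2|^{4/3}$. They imply $x_3\ge x_1^2$, so $x^*$ is a local minimum. The active indices are $(0,1)$ and $(0,2)$, condition (3.2) holds with $\bar z=(0,1,1)$, and $y=(1,0,0)$ is critical.

Equation (3.3) allows no positive multiplier at $(0,1)$. At $(0,2)$ the extra term is zero, since $v$ vanishes on $[-1,1]\times\{2\}$. As $g_{xx}=0$, the left-hand side of (3.4) equals $-2$. In this example $S(sy)=2s^{3/2}$ for small $s>0$, so $S'(x^*;y)=0$ and $\overline S''(x^*;y)=+\infty$.
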